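\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hd}{\widehat d}
\newcommand{\hg}{\widehat\gamma_z}
\newcommand{\ha}{\widehat\alpha}

\title{A Short Proof of Asymptotic Normality for Treatment Effects with High-Dimensional Instruments and Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Feng, Galvao and Ge (2025) estimate a treatment effect with many instruments and many non-sparse controls by running two ridge regressions on a split sample. Their main theorem states that the estimator is asymptotically normal. This paper proves it in about two pages, using only Chebyshev's inequality and Lindeberg's theorem. The estimation error is treated as one weighted sum of structural errors, and a leave-one-out identity shows that no weight dominates. The proof needs neither the trace condition of the original theorem nor fourth moments, and it allows a larger first-stage penalty. The printed statement has misprints in its variance formula and leaves some hypotheses implicit. I correct the formula, state the hypotheses, and give counterexamples to more permissive readings.
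\end{abstract}

\section{Introduction}

Instrumental variables (IV) studies often involve numbers of instruments and controls comparable to the sample size. When few of these variables matter, they can be selected by the Lasso \citep{BCCH,CHS}. Without sparsity, the first stage cannot in general be estimated consistently, and its noise enters the distribution of the treatment effect estimator. A common response is to use a jackknife or bias-corrected estimator and to analyze it as a quadratic form in the errors. See \citet{Chao} and \citet{HK} for many instruments, and \citet{Ana}, \citet{MS} and \citet{KMWZ} for many controls as well.

\citet{CFGG}, henceforth CFGG, propose a two-step ridge estimator based on the sample splitting of \citet{AK}. Their Theorem 2 asserts its asymptotic normality. Their argument separates the fitted instrument into signal and noise, which produces a bilinear form in the errors of the two stages. That form is handled by a martingale central limit theorem, with lengthy fourth-moment calculations and a trace condition. The supporting lemmas use a random matrix limit. The central limit theorem is invoked for the signal part without a check of its hypotheses. I know of no other proof of the theorem.

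This paper gives a short proof that leaves the fitted instrument in one piece. Given the first subsample and all instruments, the leading term of the estimator is a linear form $\sum_i w_i\epsilon_i$ with fixed weights. The only substantial task is to show that $\max_i|w_i|=o_p(\|w\|)$, and two observations accomplish it. First, each $w_i$ is a bounded multiple of the projection of the $i$th instrument vector on a direction independent of that vector. Second, the upper bound on the sample eigenvalues already makes large projections rare. If one of them occurred with non-vanishing probability, so would many of them, and the bound would fail.

The ingredients have a history. Conditioning on a training sample is standard; see \citet{BCCH}, \citet{DML} and \citet{CCL}. Deducing normality in regression from negligible weights goes back to \citet{Eicker} and \citet{Huber}. The closest earlier analysis is that of \citet{CJN}, for least squares with many controls. They impose negligibility of the weights in their Assumption 3. Their sufficient conditions for it involve vanishing leverage, a nearly linear conditional mean, or a sparse projection matrix, none of which is assumed here. The leave-one-out identity is the familiar one from cross-validation \citep{Allen,GHW}, and \citet{EK} use leave-one-out arguments in proportional dimensions. The second observation above is in the spirit of \citet{HJ}. What I add is the combination that derives negligibility from the eigenvalue bounds.

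The theorem of CFGG cannot be proved exactly as printed, and Section \ref{sec:theory} lists every adjustment. The most important concerns the eigenvalue bounds, which must hold within the subsamples. In particular, the informal claim that the controls may outnumber the observations is not valid in general, because the estimator can be inconsistent once they outnumber the second subsample. More instruments than observations can be allowed, and Theorem \ref{thm:general} covers that case with the same proof.

Sections \ref{sec:model} and \ref{sec:estimator} recall the model and the estimator. Section \ref{sec:theory} states the results, Section \ref{sec:inference} derives a feasible test, and Section \ref{sec:conclusion} concludes. The complete proof of the main theorem is in Appendices \ref{app:one} and \ref{app:two}.

\section{Model}\label{sec:model}

For each $n$ the observations $(y_i,d_i,Z_i)$, $i\le n$, are i.i.d.\ and satisfy
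\begin{align}
y_i&=\alpha d_i+X_i^\top\gamma_x+\epsilon_i, & \E[\epsilon_i\mid Z_i]&=0,\label{eq:y}\\
d_i&=Z_i^\top\gamma_z+v_i, & \E[v_i\mid Z_i]&=0.\label{eq:d}
\end{align}
The vector $Z_i=(Z_{1i}^\top,X_i^\top)^\top\in\mathbb R^{p_z}$ stacks the excluded instruments and the controls $X_i\in\mathbb R^{p_x}$. The scalar $\alpha$ is the treatment effect, and $\Upsilon_i=Z_i^\top\gamma_z$ is the optimal instrument. The dependence between $\epsilon_i$ and $v_i$ is unrestricted. The dimensions, the coefficients and the law of an observation may change with $n$.

\section{The estimator}\label{sec:estimator}

Split the sample, independently of the data, into parts $\mS_1$ and $\mS_2$ of sizes $n_1,n_2\to\infty$. Arrays formed from $\mS_1$ carry the superscript $(1)$. Arrays without a superscript, namely $y,d,X,Z,\Upsilon,\epsilon,v$, are formed from $\mS_2$.

Let $\eta_z,\eta_x>0$ be deterministic penalties. The first step computes
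\[
\hg=\big(Z^{(1)\top}Z^{(1)}+n_1\eta_zI\big)^{-1}Z^{(1)\top}d^{(1)},\qquad \hd=Z\hg .
\]
The second step partials out the controls:
\begin{equation}\label{eq:est}
M=I-X\big(X^\top X+n_2\eta_xI\big)^{-1}X^\top,\qquad w=M\hd,\qquad \ha=\frac{w^\top y}{w^\top d}.
\end{equation}
CFGG write $I-A_{n_2}$ for $M$.\footnote{The scaling of the penalties varies within CFGG. I use that of the proofs of their Lemmas A.1 and A.2. Their versions with $\eta_z,\eta_x$ in place of $n_1\eta_z,n_2\eta_x$ amount to smaller penalties, so they are covered too. The lone factor $n_2^{-1}$ in their first display of $A_{n_2}$ is a misprint.} If $\mP_X$ is the orthogonal projection on the column space of $X$, then $0\preceq I-\mP_X\preceq M\preceq I$.

\section{Theoretical results}\label{sec:theory}

Below, $\|\cdot\|$ is the Euclidean or operator norm, $c$ and $C$ are positive constants, and w.p.a.1 means with probability approaching one.

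\subsection{Assumptions}

\begin{assumption}\label{as:rel}
$\|(I-\mP_X)\Upsilon\|^2/n_2\ge c$ w.p.a.1.
\end{assumption}

\begin{assumption}\label{as:eig}
(i) $\|\gamma_z\|\le C$, and $\lambda_{\min}(X^\top X/n_2)\ge c$ w.p.a.1.

(ii) $\lambda_{\max}(Z^\top Z/n_2)\le C$ and $\lambda_{\min}(Z^{(1)\top}Z^{(1)}/n_1)\ge c$ w.p.a.1.
\end{assumption}

These are parts of Assumptions 1 and 2 of CFGG, applied to the subsamples as in their appendix. The March 2025 version of CFGG states the eigenvalue bounds for sample Gram matrices. The revised text writes expectations, but explains that the bounds are meant to hold w.p.a.1. Assumption \ref{as:eig} entails $p_x\le n_2$ and $p_z\le n_1$. Examples (a) and (b) in Appendix \ref{app:ex} show that neither lower bound can be replaced by its population or full-sample counterpart.

\begin{assumption}\label{as:err}
$\E[\epsilon_i^2\mid Z_i]=\sigma_\epsilon^2$ for a constant $\sigma_\epsilon>0$, and $\E[v_i^2\mid Z_i]\le C$. Moreover, $\E[\epsilon_i^2\,1\{|\epsilon_i|>t\}\mid Z_i]\le\rho(t)$ for a fixed function $\rho$ with $\rho(t)\to0$ as $t\to\infty$.
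\end{assumption}

This corresponds to Assumption 5 of CFGG. They print the conditioning on the controls alone, but their proof takes the error variances outside expectations that involve all the instruments. They also do not print the uniform integrability condition, and their proof uses fourth moments instead. The condition holds if $\epsilon_i$ has a bounded conditional moment of some order above two. It also holds if $\epsilon_i$ is independent of $Z_i$ with a fixed law. Example (c) shows that it cannot be omitted.

Assumptions 3 and 4 of CFGG, on the decomposition $Z=XB+W$ and on the limits of $p_x/n$ and $p_z/n$, are not needed.

\subsection{Asymptotic results}

The first result gives the rate of convergence and is a step toward the second.

\begin{theorem}\label{thm:cons}
Suppose that Assumptions \ref{as:rel}--\ref{as:err} hold, $n_2^{1/2}\eta_x\|\gamma_x\|\to0$, and $\eta_z\|\gamma_z\|\to0$. Then $\ha-\alpha=O_p(n_2^{-1/2})$.
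\end{theorem}

Define
\begin{equation}\label{eq:var}
\sigma_\alpha^2=n_2\sigma_\epsilon^2\,\frac{\hd^\top M\hd}{(\hd^\top Md)^2},
\qquad
\widetilde\sigma_\alpha^2=n_2\sigma_\epsilon^2\,\frac{\hd^\top M^2\hd}{(\hd^\top Md)^2}.
\end{equation}
The first expression is the variance in Theorem 2 of CFGG with two misprints corrected. Their last factor lacks an inverse, and the factor $n_2$ is missing. Their fitted value $P_zd$ is read as $\hd$, as in their Section 5, where both sandwich forms appear.

\begin{theorem}\label{thm:main}
Under the conditions of Theorem \ref{thm:cons},
\[
\sqrt{n_2}\,(\ha-\alpha)/\widetilde\sigma_\alpha\overset{d}{\to}N(0,1)
\qquad\text{and}\qquad
\sigma_\alpha^2/\widetilde\sigma_\alpha^2=1+O_p(\eta_x).
\]
In particular, $\sqrt{n_2}\,(\ha-\alpha)/\sigma_\alpha\overset{d}{\to}N(0,1)$ when $\eta_x\to0$.
\end{theorem}

The last assertion is the main theorem of CFGG. The requirement $\eta_x\to0$ follows from their condition $n_2^{1/2}\eta_x\|\gamma_x\|\to0$, except in the degenerate case $\liminf n_2^{1/2}\|\gamma_x\|=0$. In that case $\sigma_\alpha$ can be the wrong scale, by Example (d), while $\widetilde\sigma_\alpha$ remains correct. The condition on $\eta_z$ is weaker than theirs by a factor $n_2^{1/2}$.

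\begin{remark}\label{rem:trace}
CFGG assume in addition that
\[
\frac{\tr(QQ^\top QQ^\top)-\tr(QQ^\top\circ QQ^\top)}{\tr(QQ^\top)-\tr(Q\circ Q)}=o_p(1),
\]
where $Q$ is the full-sample version of $Z(Z^\top Z/n+\eta_zI)^{-1}Z^\top M$. At zero penalties $Q=n\Pi$ for an orthogonal projection $\Pi$, and the ratio equals $n^2$ whenever it is defined. Presumably the denominator should be squared, in which case the ratio is $1/\sum_{i\ne j}\Pi_{ij}^2$. Theorem \ref{thm:main} requires neither form.
\end{remark}

The first stage enters the proofs only through three properties:
\begin{itemize}
\item[(R1)] $\sup_{\|u\|\le1}\Pr(\|Zu\|^2>Cn_2)\to0$;
\item[(R2)] $\|\hg\|=O_p(1)$;
\item[(R3)] $w^\top\Upsilon\ge\kappa n_2$ w.p.a.1, for some constant $\kappa>0$.
\end{itemize}
They do not restrict $p_z$, which gives the following extension.

\begin{theorem}\label{thm:general}
Suppose that Assumptions \ref{as:eig}(i) and \ref{as:err} hold and $n_2^{1/2}\eta_x\|\gamma_x\|\to0$. The conclusions of Theorems \ref{thm:cons} and \ref{thm:main} hold for any $p_z$ and any $\hg$ computed from $\mS_1$, provided (R1)--(R3) hold. This includes the ridge first stage when Assumption \ref{as:rel} holds, $Z_i\sim N(0,I)$, $p_z/n_1\to\tau\in(1,\infty)$, $p_z=O(n_2)$ and $\eta_z\to0$.
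\end{theorem}

\section{Inference}\label{sec:inference}

A feasible test requires an estimate of $\sigma_\epsilon^2$. CFGG obtain one by regressing $y$ on $d$ and $X$. That regression treats $d$ as exogenous, and I make no claim about it. The IV residuals can be used instead, with the usual degrees-of-freedom correction \citep[cf.][]{CJN}:
\[
\widehat\sigma_\epsilon^2=\frac{\|(I-\mP_X)(y-\ha d)\|^2}{n_2-p_x},
\qquad
\widehat\sigma_\alpha^2=n_2\widehat\sigma_\epsilon^2\,\frac{\|w\|^2}{(w^\top d)^2}.
\]

\begin{corollary}\label{cor:wald}
Under the conditions of Theorem \ref{thm:cons} or Theorem \ref{thm:general}, if $n_2-p_x\to\infty$, then $n_2(\ha-\alpha)^2/\widehat\sigma_\alpha^2\overset{d}{\to}\chi_1^2$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

After sample splitting, the leading term of the two-step ridge estimator is a weighted sum of conditionally independent errors. The eigenvalue bounds make each weight negligible, so Lindeberg's theorem gives normality. The first-stage noise is absorbed in the norm of the weights, and its limit never has to be computed.

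\appendix
\section{Appendix}

Write $m=n_2$ and index $\mS_2$ by $1,\dots,m$. Let $\mF$ be generated by the first subsample and $Z$. Given $\mF$, the vector $w$ is fixed and the pairs $(\epsilon_i,v_i)$, $i\le m$, are independent, each with its conditional law given $Z_i$.

Put $L=(X^\top X+m\eta_xI)^{-1}X^\top$. Its singular values are $s/(s^2+m\eta_x)$, where $s$ runs over those of $X$. Direct multiplication and Assumption \ref{as:eig}(i) give
\begin{equation}\label{eq:L}
M=I-XL,\qquad MX=m\eta_xL^\top,\qquad \|L\|\le(cm)^{-1/2}\ \text{ w.p.a.1}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:cons}}\label{app:one}

\begin{proof}
Lemma \ref{lem:first} below gives (R1)--(R3). Since $\hg$ is independent of $Z$ and $\|\gamma_z\|\le C$, (R1) and (R2) show that $\|\hd\|$ and $\|\Upsilon\|$ are $O_p(\sqrt m)$. Combining (R3) with $w^\top\Upsilon\le\|w\|\|\Upsilon\|$, we get
\begin{equation}\label{eq:size}
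\|w\|\le\|\hd\|=O_p(\sqrt m),\qquad 1/\|w\|=O_p(1/\sqrt m).
\end{equation}
By Chebyshev's inequality given $\mF$, both $w^\top\epsilon$ and $w^\top v$ are $O_p(\sqrt m)$. Hence
\begin{equation}\label{eq:den}
w^\top d=w^\top\Upsilon+w^\top v\ge\kappa m/2\quad\text{w.p.a.1}.
\end{equation}
By \eqref{eq:L}, the contribution of the controls satisfies
\[
|w^\top X\gamma_x|=m\eta_x|\hd^\top L^\top\gamma_x|=O_p(m\eta_x\|\gamma_x\|)=o_p(\sqrt m).
\]
Substituting \eqref{eq:y} in \eqref{eq:est} now yields
\begin{equation}\label{eq:lin}
\ha-\alpha=\frac{w^\top\epsilon+o_p(\sqrt m)}{w^\top d},
\end{equation}
which is $O_p(1/\sqrt m)$.
\end{proof}

\begin{lemma}\label{lem:first}
The conditions of Theorem \ref{thm:cons} imply (R1)--(R3).
\end{lemma}

\begin{proof}
Assumption \ref{as:eig}(ii) gives (R1). Condition on $(Z^{(1)},Z)$, within the event where the inequalities of Assumptions \ref{as:rel} and \ref{as:eig} hold. With $G=Z^{(1)\top}Z^{(1)}/n_1$,
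\[
\hg=(G+\eta_zI)^{-1}G\gamma_z+\zeta,\qquad \zeta=(G+\eta_zI)^{-1}Z^{(1)\top}v^{(1)}/n_1 .
\]
The first term is within $\eta_z\|\gamma_z\|/c=o(1)$ of $\gamma_z$. The vector $\zeta$ is centered, and
\[
\operatorname{Var}(\zeta)\preceq\frac{C}{n_1}\,G(G+\eta_zI)^{-2}\preceq\frac{C}{cn_1}\,I .
\]
This covariance matrix has rank at most $n_1$, so $\E\|\zeta\|^2\le C/c$. That proves (R2).

The vector $g=Z^\top MZ\gamma_z/m$ is fixed by the conditioning and has norm at most $C^2$. Thus $g^\top\zeta=O_p(n_1^{-1/2})$, and
\[
w^\top\Upsilon/m=g^\top\hg=g^\top\gamma_z+o_p(1).
\]
Finally, $g^\top\gamma_z=\Upsilon^\top M\Upsilon/m\ge c$ because $M\succeq I-\mP_X$. So (R3) holds with $\kappa=c/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:two}

Lindeberg's theorem \citep[Theorem 27.2]{Bill} is used in the following form. For each $n$, let the $\xi_{ni}$ be independent and centered, with variances summing to a constant $\sigma^2>0$. If $\sum_i\E[\xi_{ni}^21\{|\xi_{ni}|>\delta\}]\to0$ for every $\delta>0$, then $\sum_i\xi_{ni}\overset{d}{\to}N(0,\sigma^2)$.

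\begin{proof}
Let $a_i=w_i/\|w\|$ and $a^*=\max_i|a_i|$. By \eqref{eq:size}--\eqref{eq:lin},
\begin{equation}\label{eq:T}
\frac{\sqrt m\,(\ha-\alpha)}{\widetilde\sigma_\alpha}=\frac1{\sigma_\epsilon}\sum_{i=1}^m a_i\epsilon_i+o_p(1).
\end{equation}
Given $\mF$, the terms $a_i\epsilon_i$ are independent and centered, their variances sum to $\sigma_\epsilon^2$, and
\[
\sum_i\E\big[a_i^2\epsilon_i^2\,1\{|a_i\epsilon_i|>\delta\}\mid\mF\big]\le\rho(\delta/a^*).
\]
Lemma \ref{lem:weights} below and \eqref{eq:size} give $a^*=o_p(1)$. Place all samples on one probability space. Every subsequence then has a further subsequence along which $a^*\to0$ almost surely. Along it, Lindeberg's theorem applies conditionally on $\mF$, and bounded convergence removes the conditioning. Hence \eqref{eq:T} converges in distribution to $N(0,1)$.

For the second assertion, \eqref{eq:L} gives $M-M^2=MXL=m\eta_xL^\top L$. By \eqref{eq:L} and \eqref{eq:size},
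\begin{equation}\label{eq:ratio}
\sigma_\alpha^2/\widetilde\sigma_\alpha^2-1=m\eta_x\|L\hd\|^2/\|w\|^2=O_p(\eta_x),
\end{equation}
as required.
\end{proof}

\begin{lemma}\label{lem:weights}
Under Assumption \ref{as:eig}(i), (R1) and (R2), $\max_i|w_i|=o_p(\sqrt m)$.
\end{lemma}

\begin{proof}
\emph{Step 1: leave one out.} Let $b_i$ minimize $\sum_{j\ne i}(\hd_j-X_j^\top b)^2+m\eta_x\|b\|^2$, and set
\[
u_i=\hg-(0^\top,b_i^\top)^\top,\qquad r_i=\hd_i-X_i^\top b_i=Z_i^\top u_i .
\]
The vector $u_i$ is independent of $Z_i$. The normal equations can be written as $(X^\top X+m\eta_xI)b_i=X^\top\hd-X_ir_i$. Equivalently, $b_i=L(\hd-r_ie_i)$, where $e_i$ is the $i$th coordinate vector. Inserting this in the definition of $r_i$ gives $r_i=w_i+(1-M_{ii})r_i$. Therefore
\[
w_i=M_{ii}r_i=Z_i^\top(M_{ii}u_i),\qquad M_{ii}b_i=L(M_{ii}\hd-w_ie_i).
\]
Since $0\le M_{ii}\le1$ and $|w_i|\le\|\hd\|=O_p(\sqrt m)$, we have for all $i$ at once
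\[
\|M_{ii}u_i\|\le K:=\|\hg\|+2\|L\|\|\hd\|=O_p(1).
\]
Thus $|w_i|\le K|Z_i^\top\theta_i|$, where $\theta_i=u_i/\|u_i\|$, or $\theta_i=0$ if $u_i=0$.

\emph{Step 2: large projections are rare.} Fix $\delta>0$ and an integer $J>C/\delta^2$. For a deterministic $u$ with $\|u\|\le1$, let $q(u)=\Pr(|Z_i^\top u|>\delta\sqrt m)$. Take $J$ disjoint blocks of $\lfloor m/J\rfloor$ observations. If each block contains an $i$ with $|Z_i^\top u|>\delta\sqrt m$, then $\|Zu\|^2>Cm$. By independence,
\[
\Big(1-e^{-q(u)\lfloor m/J\rfloor}\Big)^J\le\Pr(\|Zu\|^2>Cm).
\]
By (R1) the right side tends to zero uniformly in $u$, so $m\sup_{\|u\|\le1}q(u)\to0$. As $\theta_i$ is independent of $Z_i$, a union bound gives
\[
\Pr\Big(\max_i|Z_i^\top\theta_i|>\delta\sqrt m\Big)\le m\sup_{\|u\|\le1}q(u)\to0 .
\]
Together with Step 1, this proves the lemma.
\end{proof}

The proof of the main theorem is now complete. It uses nothing that follows.

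\subsection{Proof of Theorem \ref{thm:general}}

Here and in Appendix \ref{app:ex} I use a standard bound \citep[Corollary 5.35]{Ver}. The singular values of an $N\times p$ standard Gaussian matrix, $N\ge p$, lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

\begin{proof}
Assumptions \ref{as:rel} and \ref{as:eig}(ii), the condition on $\eta_z$ and the formula for $\hg$ were used only in Lemma \ref{lem:first}. This proves the first claim.

In the Gaussian case, after adjusting the constants, $\lambda_{\max}(Z^\top Z/m)\le C$ and the nonzero eigenvalues of $G$ exceed $c$ w.p.a.1. The bounds on $\zeta$ and $g$ in Lemma \ref{lem:first} are therefore unchanged, and (R1) and (R2) hold. The first term of $\hg$ is now within $o_p(1)$ of $P\gamma_z$, where $P$ projects on the range of $G$. This projection is independent of $g$. For each unit vector $u$, the variable $u^\top Pu$ has the $\mathrm{Beta}(n_1/2,(p_z-n_1)/2)$ law, which concentrates at $1/\tau$. By polarization, $g^\top\hg=g^\top\gamma_z/\tau+o_p(1)$, which gives (R3).
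\end{proof}

\subsection{Proof of Corollary \ref{cor:wald}}

\begin{proof}
It suffices to show that $\widehat\sigma_\epsilon^2\overset{p}{\to}\sigma_\epsilon^2$. The projection $R=I-\mP_X$ has rank $\nu=m-p_x$ w.p.a.1. We have $R(y-\ha d)=R\epsilon-(\ha-\alpha)Rd$, and the last term has norm $O_p(1)=o_p(\sqrt\nu)$.

Given $\mF$, the off-diagonal part of $\epsilon^\top R\epsilon/\nu$ has second moment at most $2\sigma_\epsilon^4/\nu$. The diagonal part is a weighted average of the $\epsilon_i^2$ with weights at most $1/\nu$. Truncating at $|\epsilon_i|\le t$ bounds its mean absolute deviation from $\sigma_\epsilon^2$ by $t^2/\sqrt\nu+2\rho(t)$. Let $n\to\infty$ and then $t\to\infty$.
\end{proof}

\subsection{Counterexamples to more permissive readings}\label{app:ex}

Let $Z_i\sim N(0,I)$, and let $\epsilon_i=v_i\sim N(0,1)$ be independent of $Z_i$. Write $z_i$ for the first excluded instrument and $x_i$ for the first control, and take
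\[
d_i=z_i+x_i+v_i,\qquad y_i=\alpha d_i+x_i+\epsilon_i .
\]
Put $T=\sqrt m(\ha-\alpha)/\sigma_\alpha$. In each example $k\to\infty$ and $p_z/n$ is a constant below one. The relevance and eigenvalue conditions therefore hold in the population and in the full sample.

In (a)--(c), the penalties tend to zero for each fixed $k$. By continuity, the conclusions persist for positive penalties that decrease fast enough with $k$, and these satisfy all the rate conditions. In those examples $n^{-1}\sum_{i\ne j}\Pi_{ij}^2=n^{-1}\sum_i\Pi_{ii}(1-\Pi_{ii})$ has a positive limit. So the trace condition of Remark \ref{rem:trace} also holds, in its squared form.

\medskip
\noindent\emph{(a) Too many controls for the second subsample.} Let $(n_1,n_2,p_x,p_z)=(4k,k,2k,3k)$. As $\eta_x\downarrow0$, we have $M/(m\eta_x)\to H=(XX^\top)^{-1}$. Then $\ha$ has a finite limit while $\sigma_\alpha\to\infty$, so $T\to0$.

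The estimator is also inconsistent. In the limit, $\ha-\alpha=\hd^\top H(x+\epsilon)/\hd^\top Hd$. Since $\|H\|=O_p(1/k)$, the vectors $Z^\top H(x+\epsilon)$ and $Z^\top Hd$ have norm $O_p(1)$. They are independent of $\hg$, so as in Lemma \ref{lem:first} we may replace $\hd$ by $z+x$. Now $x^\top Hx\sim\mathrm{Beta}(k/2,k/2)$ tends to $1/2$, and $z^\top Hz\sim\chi^2_k/\chi^2_{k+1}$ tends to $1$. The cross terms vanish by Chebyshev's inequality. Hence $\ha-\alpha\overset{p}{\to}1/3$.

\medskip
\noindent\emph{(b) An ill-conditioned first subsample.} Let $(n_1,n_2,p_x,p_z)=(2k,3k,k,2k)$. In the limit, $M=I-\mP_X$ and $\hg=\gamma_z+\zeta$. The vector $\zeta=(Z^{(1)})^{-1}v^{(1)}$ is rotation invariant, with $\|\zeta\|^2\sim\chi^2_{2k}/\chi^2_1$. So $\hg/\|\zeta\|$ is within $O_p(k^{-1/2})$ of a uniform unit vector.

Let $\theta$ be the block of $\hg$ belonging to the excluded instruments, scaled to unit length. Its first coordinate $\beta$ is then $O_p(k^{-1/2})$. With $f_i=Z_{1i}^\top\theta$, the vector $w$ is a positive multiple of $Mf$. Also $z=\beta f+\sqrt{1-\beta^2}f'$, where $f'$ is standard Gaussian and independent of $(f,X,\hg)$. Consequently
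\[
\mu:=w^\top\Upsilon/\|w\|=\beta\|Mf\|+O_p(1)=O_p(1).
\]
The variable $\xi=w^\top\epsilon/\|w\|$ is $N(0,1)$ and independent of $\mu$, and $T=\xi\operatorname{sign}(\mu+\xi)$. Thus $\Pr(T>0)=\frac12+\E\,\Phi(-|\mu|)$, where $\Phi$ is the standard normal distribution function. This stays bounded away from $\frac12$, so $T$ is not asymptotically $N(0,1)$.

\medskip
\noindent\emph{(c) No uniform integrability.} Let $(n_1,n_2,p_x,p_z)=(3k,3k,k,2k)$. Replace $\epsilon_i$ by an independent variable equal to $\pm n$ with probability $1/(2n^2)$ each, and to zero otherwise. Its variance is one, but $\epsilon=0$ w.p.a.1. The derivation of \eqref{eq:T} and \eqref{eq:ratio} did not use $\rho$, so $T\overset{p}{\to}0$.

\medskip
\noindent\emph{(d) A penalty that does not vanish.} Take the dimensions of (c) and Gaussian errors, with $\gamma_x=0$, $\eta_x=1$ and $\eta_z=1/n$. Theorem \ref{thm:main} gives normality with the scale $\widetilde\sigma_\alpha$. However, $\|L\hd\|\ge|x^\top\hd|/\{m(C+1)\}$ w.p.a.1, and $x^\top\hd/m\overset{p}{\to}1$ as in Lemma \ref{lem:first}. By \eqref{eq:ratio}, $\sigma_\alpha/\widetilde\sigma_\alpha$ exceeds one by an amount bounded away from zero in probability. Hence $T$ is not asymptotically $N(0,1)$.

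\end{document}
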